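# Competing with the Best Gaussian Location Mixture on Gaussian-Noised Data via Gated Residual Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $X=U+G$ in $\mathbb R^d$, where $G$ is standard Gaussian and the unknown law of $U$ need not resemble a finite set of points. In exact real arithmetic, we prove two oracle inequalities with leading constant one.

First, if $\|U\|\le R$, we learn a sampler whose Kullback–Leibler error exceeds that of the best mixture of $k$ identity-covariance Gaussians by at most $\eta\log k$. The cost is $(dkR/\eta)^{O(\log(1/\eta))}$. This is polynomial for fixed $\eta$, and $(dkR)^{O(\log\log k)}$ for any fixed additive error. If the law to be learned has noise variance $1+\eta$, with $\eta$ fixed, excess error $\varepsilon$ costs $\mathrm{poly}(d,k,R,1/\varepsilon)$.

Second, with no assumption on $U$, we learn a denoiser whose mean squared error is at most the optimal $k$-means cost of $U$ plus $(2+\eta)\log k$. The cost is polynomial for fixed $\eta$, and the constants $1$ and $2$ cannot be lowered.

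The polynomial-time learner of Zheng, Xie, and He requires the target to be a $k$-component mixture. We instead train a diffusion drift until no single Gaussian can improve its likelihood. Gated moments check this condition for all means at once.

## Contents

1. Introduction and main results
2. Three components of the learner
3. Gated compression with a weight
4. Residual tests control the gate
5. Plane waves and the audit
6. From low frequencies to likelihood ratios
7. Computational guarantees and limitations

Appendix A. Denoising without a radius bound

## 1 Introduction and main results

Gaussian mixtures are usually fitted to data that no finite mixture generated. Maximum likelihood then seeks the mixture closest to the data law in Kullback–Leibler divergence, and $k$-means seeks the centers of least squared error. The computational question is whether an efficient learner can match these benchmarks when the model is wrong.

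When the model is right, polynomial time suffices. Zheng, Xie, and He [ZXH26], and Do and Dao [DD26], learn every mixture of $k$ identity-covariance Gaussians in time $\mathrm{poly}(d,k,1/\varepsilon)$. Both rely on the low rank of the latent moments.

We retain the Gaussian noise and drop the finite mixture. The latent vector may, for example, be spread over a sphere of radius $d^{1/3}$, so that no small ball has appreciable mass. The error of the best mixture may grow with the dimension, and we still match it additively.

Let $\nu$ be the law of $U$, and put $P_s=\nu*\mathcal N(0,sI_d)$. We observe independent samples $X\sim P=P_1$. Let $\mathcal M_k(s)$ be the set of mixtures of at most $k$ Gaussians with covariance $sI_d$ and arbitrary means and weights. Write $h^2(P,F)=1-\int\sqrt{PF}$ and
$$\mathrm{OPT}_k(\nu)=\inf_{\mu_1,\dots,\mu_k}\mathbb E\min_i\|U-\mu_i\|^2 .$$
Throughout, $k\ge3$ and $0<\eta,\varepsilon\le1/2$. Each guarantee holds with probability at least $0.99$ over training.

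**Theorem 1.1 (Agnostic distribution learning).** *Suppose $\|U\|\le R$ for a given $R\ge1$. At cost $(dkR/\eta)^{O(\log(1/\eta))}$, an algorithm returns a sampling program whose law $Q$ satisfies*
$$D_{\rm KL}(P\|Q)\le\inf_{F\in\mathcal M_k(1)}D_{\rm KL}(P\|F)+\eta\log k,$$
$$h^2(P,Q)\le6\inf_{F\in\mathcal M_k(1)}h^2(P,F)+\eta\log k .$$

**Theorem 1.2 (A slightly noisier target).** *Under the same assumption, and from samples of $P$, an algorithm of cost $(dkR/(\eta\varepsilon))^{O(\log(1/\eta))}$ returns a sampling program whose law $Q$ satisfies*
$$D_{\rm KL}(P_{1+\eta}\|Q)\le\inf_{F\in\mathcal M_k(1+\eta)}D_{\rm KL}(P_{1+\eta}\|F)+\varepsilon,$$
$$h^2(P_{1+\eta},Q)\le2\inf_{F\in\mathcal M_k(1+\eta)}h^2(P_{1+\eta},F)+\varepsilon .$$

**Theorem 1.3 (Denoising an arbitrary law).** *For every $\nu$, an algorithm of cost $(dk/\eta)^{O(\log(1/\eta))}$ returns a randomized program $f$ such that a fresh pair $(U,X)$ satisfies*
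$$\mathbb E\|U-f(X)\|^2\le\mathrm{OPT}_k(\nu)+(2+\eta)\log k .$$

The cost bounds the samples, training operations, program size, and operations per call. As in [ZXH26], real arithmetic, comparisons, elementary functions, and Gaussian draws have unit cost.

Both constants in Theorem 1.3 are optimal even when $\nu$ is known. For $\nu=\mathcal N(0,sI_d)$, the Bayes risk is $ds/(1+s)$ and $\mathrm{OPT}_k\le ds$. Taking $s\to0$ and $ds/\log k\to\infty$ shows that the constant $1$ is needed.

For the constant $2$, use the classical spike prior (cf. [DJHS92]): $\nu$ is uniform on $k$ orthogonal vectors of squared length $2\beta\log k$, with $\beta<1$. Here $\mathrm{OPT}_k=0$. Up to a common factor, the true index has likelihood $k^{2\beta+o(1)}$, while another index has likelihood $k^{2\sqrt\beta-o(1)}$. The posterior weight of the truth therefore tends to zero, and the Bayes risk is $(2\beta-o(1))\log k$.

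**Relation to prior work.** For correctly specified mixtures, [DK20] gave a quasipolynomial learner. The polynomial-time learner of [DK25] allows means of norm $O(\sqrt{\log k})$, and [ZXH26, DD26] remove this restriction. The diffusion learner of [GKL25] and the likelihood learner of [CK26] also impose structure on the target, and their costs are at least quasipolynomial.

For denoising, projection on the leading $k$ principal directions, as in [VW04], has population risk at most $\mathrm{OPT}_k+k$. Exponential weighting achieves an additive $O(\log k)$ when the centers are supplied [LB06]. We know of no earlier polynomial-time bound with leading constant one and additive term $O(\log k)$ for an arbitrary unknown $\nu$.

Several ingredients are borrowed.

- Implicit tensor compression comes from [LL22, DK25]. Independent gate views, their negative-moment analysis, and our recursion of co-isometries follow [ZXH26].
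- A square-root trace bound replaces a rank bound, at degree one, in the mean-shift estimator of [DIKP25]. Our two-copy matrix resembles the prefix estimate of [KM93].
- The observation process is that of stochastic localization [EM22], and its loss identity is standard [Ver10].
- The updates are those of multicalibration [HKRR18], applied to next-step tests as in [AGK22].
- The condition we enforce is a truncated form of Lindsay's first-order condition for nonparametric maximum likelihood [Lin83].

### 1.1 From local tests to a global likelihood bound

A density $q$ has nearly the likelihood of every mixture if $\mathbb E_P[\mathcal N(\mu,I)/q]\le1+\varepsilon$ for all $\mu$. We enforce a truncated version of this inequality without finding any mean.

**A moving center.** We reveal each observation through many small increments and predict the next increment by a drift. A competitor $\mu$ is examined on time intervals over which its accumulated squared distance from the drift is logarithmic. A distant competitor is examined on many short intervals and loses on each. No cover of the latent mass is needed.

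**Rejected mass yields progress.** A gate bounds the trace of a weighted moment matrix by a sublinear power of its dimension, which permits compression without low rank. The gate could reject most of $\nu$. We show that it does so on the relevant event only if an explicit test improves the drift.

**Extrapolation.** Compression uses a reserved fraction $\gamma$ of each observation and controls only frequencies of order $\sqrt\gamma$. We extrapolate the characteristic function of a scalar statistic to constant frequencies. This costs a factor $\log(1/\gamma)$ in the exponent.

## 2 Three components of the learner

In Sections 2–6, $U$ lies in the ball $B_R$ of radius $R\ge1$. Fix $0<\gamma\le1/2$ and $K\ge2$. Put $\tau=1-\gamma$ and
$$H=\lceil C_1\log(dKR/\gamma)\rceil,\qquad T=\lceil C_2H\log(1/\gamma)\rceil\ge H,$$
$$D=\lceil e^{C_0T}\rceil,\qquad \lambda_0=e^{-2C_0}\sqrt\gamma/200 .$$
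The constants are large and universal, and $C_2$ is chosen last. We take $C_0$ so large that every factor $e^{O(T)}$ below with an absolute implied constant is at most $D^{0.01}$. This includes fixed powers of $d$, $R$, and $T$.

**Increments and drifts.** Let $J=\lceil4R^2\rceil$, $n=JD^8$, and $\Delta=\tau/n$. Adding an independent Brownian bridge to $t\mapsto tX$ splits $X$ into summands
$$y_1,\dots,y_n\sim\mathcal N(\Delta U,\Delta I),\qquad y_*\sim\mathcal N(\gamma U,\gamma I),$$
which are independent given $U$. A quantity is *predictable at step $j$* if it depends only on $y_1,\dots,y_{j-1}$ and an independent random seed. A *drift* is a predictable sequence $m_j\in B_R$. Its loss is
$$\mathcal L(m)=\frac\Delta2\sum_{j=1}^n\mathbb E\|U-m_j\|^2 .$$
For a predictable $g\in\mathbb C^d$, put $\mathrm{cor}_j(g)=\mathbb E[g\cdot(U-m_j)]$, where the dot product is bilinear. A *test* is a pair $(j,g)$ with $\|g\|\le D^7$. It may use $m_1,\dots,m_j$ and a fresh seed. The drift *passes* it if $|\mathrm{cor}_j(g)|\le D^{-5}$.

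**Competitors.** For predictable real vectors $v_j$, define
$$N=\sum_jv_j\cdot(y_j-\Delta m_j),\qquad V=\Delta\sum_j\|v_j\|^2. \tag{1}$$
A *coarse interval* is $I=\{a+1,\dots,b\}$, where $a<b$ are multiples of $D^8$. Its length is $|I|=(b-a)\Delta$. Write $N_\mu(I),V_\mu(I)$ for (1) with $v_j=(\mu-m_j)\mathbf 1_{j\in I}$. For $I=\{1,\dots,n\}$,
$$\ell_\mu=N_\mu(I)-V_\mu(I)/2$$
is the log likelihood ratio of the constant drift $\mu$ against $m$.

Given $I$ and a center $c\in B_R$, the *stopped competitor* is
$$v_j=\mathbf 1_{j\in I}\mathbf 1_{E_j}(\mu-m_j),\qquad E_j=\Big\{\Delta\sum_{a<i\le j}\|m_i-c\|^2\le4H\Big\}. \tag{2}$$
Suppose $|I|\,\|\mu-c\|^2\le H$. By Minkowski's inequality, the stopped competitor has $V\le9H$, and no stopping occurs when $V_\mu(I)\le H$.

Call $m$ *certified* if the following holds for every coarse $I$ and every $\mu\in B_R$ with $\mathbb P(V_\mu(I)\le H)\ge e^{-H}$. There is $c\in B_R$ with $|I|\,\|\mu-c\|^2\le H$ whose stopped competitor satisfies
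$$\big|\mathbb E\,e^{i\lambda N+\lambda^2V/2}-1\big|\le e^{-T}\qquad(|\lambda|\le\lambda_0). \tag{3}$$

In the next two theorems, any prescribed failure probability $\delta$ costs a further factor $\mathrm{polylog}(1/\delta)$.

**Theorem 2.1 (Audit).** *Using $D^{O(1)}$ samples, operations, and evaluations of a given drift $m$, a procedure constructs $D^{O(1)}$ tests. Each is evaluated in $D^{O(1)}$ operations from the increments and drift values of one path. With the prescribed confidence, if $m$ passes all these tests, then $m$ is certified.*

**Theorem 2.2 (Fitting).** *With the prescribed confidence, a procedure of cost $D^{O(1)}$ returns a certified drift.*

**Theorem 2.3 (Likelihood-ratio bound).** *Every certified drift satisfies*
$$\mathbb E\min\{e^{\ell_\mu},K\}\le1+1/K\qquad\text{for all }\mu\in B_R. \tag{4}$$

### 2.1 The learner

We first restrict the competing means to a ball. Let $F'$ be obtained by projecting the means of $F$ on $B_{R'}$. Then $F'\ge F$ on that ball, and $\log(F/F')(x)\le2\|x\|^2$ outside it. The divergence therefore increases by at most $2\mathbb E\|X\|^4/R'^2$, and $h^2$ by at most $\mathbb P(\|X\|>R')^{1/2}$. For a suitable $R'=\mathrm{poly}(dR/\varepsilon)$, both are at most $\varepsilon$. The same holds at variance $1+\eta$. We rename $R'$ as $R$.

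**Algorithm.** Put $K=(100kR^2/\varepsilon)^2$ and compute a certified drift. Let $\bar m=n^{-1}\sum_jm_j$. The sampler draws a seed, then successively $y_j\sim\mathcal N(\Delta m_j,\Delta I)$, and finally $y_*\sim\mathcal N(\gamma\bar m,\gamma I)$. Let $Q$ be the law of $y_*+\sum_jy_j$, and $Q'$ the law of $\tau^{-1}\sum_jy_j$. The denoiser splits its input into increments and returns $\bar m$.

### 2.2 Proof of the statistical guarantees

Fix a law $\pi$ on $\mu_1,\dots,\mu_k\in B_R$. Write $\ell_i=\ell_{\mu_i}$ and $F_s=\pi*\mathcal N(0,sI)$. By (4), $\mathbb P(\ell_i>\log K)\le2/K$. Also $\|\ell_i\|_{L^2}\le8R^2$. Jensen's inequality and Cauchy–Schwarz give
$$\mathbb E\log\sum_i\pi_ie^{\ell_i}\le\log(1+1/K)+\sum_i\mathbb E(\ell_i-\log K)_+\le\varepsilon .$$
With $a_i(x)=\mu_i\cdot x-\|\mu_i\|^2/2$, define
$$A_t(\pi)=\mathbb E\,D_{\rm KL}\big(\mathcal N(U,I/t)\|F_{1/t}\big)=\frac t2\mathbb E\|U\|^2-\mathbb E\log\sum_i\pi_ie^{ta_i(U+G/\sqrt t)} .$$
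We have $\mathbb E\ell_U=\mathcal L(m)$ and $A_\tau(\pi)=\mathbb E[\ell_U-\log\sum_i\pi_ie^{\ell_i}]$. Thus, for every such $\pi$,
$$\mathcal L(m)\le A_\tau(\pi)+\varepsilon. \tag{5}$$

**Denoising.** Take $\pi$ uniform on optimal centers, which may be chosen in $B_R$. Keeping only the center nearest to $U$ gives $A_\tau(\pi)\le\tau\,\mathrm{OPT}_k/2+\log k$. By convexity,
$$\mathbb E\|U-\bar m\|^2\le\frac{2\mathcal L(m)}\tau\le\mathrm{OPT}_k+\frac{2(\log k+\varepsilon)}\tau. \tag{6}$$
Appendix A removes the radius bound and completes the proof of Theorem 1.3.

**Divergence.** The chain rule and data processing give
$$\mathbb E D_{\rm KL}(\mathcal N(U,I/\tau)\|Q')\le\mathcal L(m),$$
$$\mathbb E D_{\rm KL}(\mathcal N(U,I)\|Q)\le\mathcal L(m)+\frac\gamma2\mathbb E\|U-\bar m\|^2\le\frac{\mathcal L(m)}\tau .$$
For every law $S$, the quantity $\mathbb E D_{\rm KL}(\mathcal N(U,sI)\|S)$ equals $D_{\rm KL}(P_s\|S)$ plus a finite mutual information that does not depend on $S$. Hence (5) yields
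$$D_{\rm KL}(P_{1/\tau}\|Q')\le D_{\rm KL}(P_{1/\tau}\|F_{1/\tau})+\varepsilon. \tag{7}$$

To reach variance one, let $\pi_i'\propto\pi_i^\tau$. Since $\sum_i\pi_i^\tau\le k^\gamma$ and $x^\tau$ is subadditive,
$$\sum_i\pi'_ie^{\tau a_i}\ge k^{-\gamma}\Big(\sum_i\pi_ie^{a_i}\Big)^\tau .$$
The function $\log\sum_i\pi_ie^{a_i(x)}$ is convex, so extra centered noise increases its mean. Therefore $A_\tau(\pi')\le\tau A_1(\pi)+\gamma\log k$. Applying (5) to $\pi'$ gives
$$D_{\rm KL}(P\|Q)\le D_{\rm KL}(P\|F_1)+(\gamma\log k+\varepsilon)/\tau. \tag{8}$$

**Hellinger distance.** Let $\bar P,\bar F,\bar Q$ be the laws of the seed and $y_1,\dots,y_n$ under $\nu$, under $\pi$, and under the sampler. Restrict $\bar P$ to $\{\max_i\ell_i\le\log K\}$ to obtain $P^\circ$. This removes mass at most $2k/K$, and $\int P^\circ\bar F/\bar Q\le1+1/K$. Hölder's inequality gives
$$\int\sqrt{P^\circ\bar F}\le\Big(\int\frac{P^\circ\bar F}{\bar Q}\Big)^{1/4}\Big(\int\sqrt{P^\circ\bar Q}\Big)^{1/2}\Big(\int\bar F\Big)^{1/4},$$
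and likewise with $P^\circ$ and $\bar F$ exchanged. Consequently
$$\max\{h^2(\bar P,\bar Q),\,h^2(\bar F,\bar Q)\}\le2h^2(\bar P,\bar F)+\varepsilon. \tag{9}$$
By sufficiency and data processing, $h^2(\bar P,\bar F)=h^2(P_{1/\tau},F_{1/\tau})\le h^2(P,F_1)$.

It remains to append $y_*$. Write $\bar F=\sum_i\pi_i\bar F_i$, let $p_i=\pi_i\bar F_i/\bar F$, and let $V_i=V_{\mu_i}(\{1,\dots,n\})$. By concavity, the two conditional laws of $y_*$ have affinity at least
$$\sum_ip_ie^{-\gamma\|\mu_i-\bar m\|^2/8}\ge\sum_ip_ie^{-\gamma V_i/4}.$$
Moreover $p_i\sqrt{\bar F}\le\sqrt{\bar F_i}$. Since $e^{\ell_i/2+V_i/8}$ has mean one under $\bar Q$,
$$\int_{V_i>x}\sqrt{\bar F_i\bar Q}\le e^{-x/8}.$$
Taking $x=8\log(k/\gamma)$ gives $h^2(F_1,Q)\le h^2(\bar F,\bar Q)+2\gamma\log(k/\gamma)+\gamma$. The triangle inequality and (9) now yield
$$h^2(P,Q)\le3h^2(P,F_1)+\tfrac32h^2(F_1,Q)\le6h^2(P,F_1)+O(\gamma\log(k/\gamma)+\varepsilon). \tag{10}$$

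Theorem 1.1 follows from (8) and (10), with $\gamma=\varepsilon$ a small multiple of $\eta^2$. Theorem 1.2 follows from (7) and (9), using $Q'$ with $1/\tau=1+\eta$ and halving $\varepsilon$.

### 2.3 Polynomial cost

We prove Theorem 2.2. Start with $m=0$ and put $\alpha=D^{-12}/6$. Audit the current drift. For the real and imaginary parts $g$ of each test, divided by $D^7$, estimate $\mathrm{cor}_j(g)$ within $\alpha$. The variable $g\cdot(y_*/\gamma-m_j)$ is unbiased and has variance at most $4R^2+1/\gamma$, so a median of means on fresh samples suffices.

If every estimate has absolute value at most $2\alpha$, stop. The drift then passes all tests. Otherwise choose a sign so that $\mathrm{cor}_j(g)\ge\alpha$, and replace $m_j$ by the projection of $m_j+\alpha g$ on $B_R$. The other $m_i$ remain the same functions as before. This lowers $\mathbb E\|U-m_j\|^2$ by at least $\alpha^2$, so we may cap the number of updates at $R^2/(\Delta\alpha^2)=D^{O(1)}$. Divide the failure probability among the rounds.

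Each update reads earlier versions of the drift only on the same path. Storing those values makes the evaluation costs add across updates. The total cost is $D^{O(1)}=(dKR/\gamma)^{O(\log(1/\gamma))}$. □

## 3 Gated compression with a weight

The first lemma is the affine version of the negative-moment estimate in [ZXH26, Lemma 3.2].

**Lemma 3.1 (Small values).** *Let $F\not\equiv0$ be a vector-valued function that is affine in each of $q$ independent standard Gaussian vectors. Then $\mathbb E\|F\|^{-1/2}\le5^q(\mathbb E\|F\|^2)^{-1/4}$. In particular,*
$$\mathbb P\big(\|F\|\le x(\mathbb E\|F\|^2)^{1/2}\big)\le5^q\sqrt x .$$

*Proof.* A scalar normal variable with second moment one has density at most one on $[-1/2,1/2]$. Its absolute moment of order $-1/2$ is thus at most $3\sqrt2<5$. For $q=1$, the ratio $\|F\|^2/\mathbb E\|F\|^2$ is a convex combination of squares of such variables, and $x^{-1/4}$ is convex.

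For general $q$, write $F=a+BG_q$ and integrate over $G_q$. The result is at most $5\|(a,B)\|_F^{-1/2}$. The pair $(a,B)$ is affine in each remaining vector and has the same second moment as $F$, so induction applies. □

**Setting.** Let $u$ be a function of $U$. Suppose each sample supplies three objects that are independent given $U$:

- an observation $Y\sim\mathcal N(u,I)$;
- arbitrary side information $\Omega$;
- a spare observation with law $\mathcal N(u,I/\gamma)$.

Let $w(Y,\Omega)$ be a complex vector that we can evaluate, with $\|w\|\le1$.

Put $M=\lceil1000T/\gamma\rceil$. For independent standard Gaussians $g_1,\dots,g_M$ with average $\bar g$, the views
$$\xi_l=Y/\sqrt M+g_l-\bar g$$
are independent $\mathcal N(u/\sqrt M,I)$ given $U$, and $Y=M^{-1/2}\sum_l\xi_l$. After adding noise, the same construction extracts $9T$ further views with this law from the spare observation. Write $\xi^{(t)}=\xi_1\otimes\cdots\otimes\xi_t$, and let $\mathcal F_t$ be generated by $U,\Omega,\xi_{t+1},\dots,\xi_M$.

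We construct matrices $\Phi_t$ with at most $D$ orthonormal rows, starting from $\Phi_0=1$. The rows of $\Phi_t$ lie in the row space of $\Psi_t=\Phi_{t-1}\otimes I_d$. We store only their coefficients in that space, so both matrices act on product tensors in $D^{O(1)}$ operations. Define
$$S_t(U)=\Psi_t(I+uu^T/M)^{\otimes t}\Psi_t^T,\qquad\mathcal G=\{\|S_t(U)\|_F\le D^{0.7}\text{ for all }t\le T\}.$$
Thus $S_t(U)$ is the conditional second moment of $W=\Psi_t\xi^{(t)}$.

**Proposition 3.2 (Compression).** *With the prescribed confidence, $D^{O(1)}$ samples, operations, and evaluations of $w$ suffice to construct $\Phi_1,\dots,\Phi_T$ with the following property. If a real tensor $f$ with $\|f\|\le1$ lies in the row space of $\Psi_t$ and is orthogonal to the rows of $\Phi_t$, then*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\big\|\mathbb E[w\,\langle f,\xi^{(t)}\rangle\mid\mathcal F_t]\big\|^2\Big]\le D^{-1/4}. \tag{11}$$

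*Proof.* Suppose $\Phi_{t-1}$ is fixed. From $8t$ spare views, form four conditionally independent pairs of copies of $W$. Accept the sample if all four inner products have absolute value at most $3D^{0.7}$. Let $a(U)$ be the acceptance probability.

Each inner product has conditional second moment $\|S_t\|_F^2$. Chebyshev's inequality gives $a\ge1/2$ on $\mathcal G$. For every $U$, Lemma 3.1 gives
$$a\|S_t\|_F^2\le9\cdot5^{8t}D^{1.4}\le D^{1.42},\qquad\text{so}\qquad a\|S_t\|_F\le D^{0.71}. \tag{12}$$

Replace $\xi_1,\dots,\xi_t$ by $t$ other spare views, and recompute $Y$, $w$, and $W$. Call the last two $w'$ and $W'$. Given $\mathcal F_t$, the pairs $(w,W)$ and $(w',W')$ are independent and identically distributed, and both are independent of acceptance. Hence the matrix
$$\Sigma=\mathbb E\big[\mathbf 1_{\rm accept}\,\Re(w^*w')\,WW'^T\big]$$
is symmetric and satisfies $x^T\Sigma x=\mathbb E\big[a\,\|\mathbb E[w\,(x\cdot W)\mid\mathcal F_t]\|^2\big]$ for real $x$. In particular, $\Sigma\succeq0$.

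For each coordinate $w_r$, Cauchy–Schwarz gives
$$\|\mathbb E[w_rW\mid\mathcal F_t]\|^2\le\mathbb E[|w_r|^2\mid\mathcal F_t]\,\|S_t\|_{\rm op}.$$
Summing over $r$ and using (12) shows that $\operatorname{tr}\Sigma\le D^{0.71}$. Thus $\lambda_{D+1}(\Sigma)\le D^{-0.29}$.

The estimator defining $\Sigma$ has Frobenius second moment at most $\mathbb E[a(\operatorname{tr}S_t)^2]\le Dd\cdot D^{1.42}$. Apply entrywise medians of means, followed by Jacobi rotations as in [ZXH26, Section 4]. This gives an exact orthonormal eigenbasis of a symmetric matrix within $D^{-0.29}$ of $\Sigma$ in operator norm. Keep its leading $D$ vectors, or all of them if there are fewer. On unit vectors in their complement, the quadratic form of $\Sigma$ is at most $3D^{-0.29}$. Since $\mathbf 1_{\mathcal G}\le2a$, (11) follows. □

## 4 Residual tests control the gate

**Lemma 4.1 (Exponential identity).** *Let $N_j,V_j$ be the partial sums in (1), with $V_n\le9T$. For $\zeta\in\mathbb C$ with $|\zeta|\le100$, put $Z_j=e^{\zeta N_j-\zeta^2V_j/2}$. Suppose $|Z_{j-1}|\le D^7$ whenever $v_j\ne0$. Then*
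$$|\mathbb EZ_n-1|\le|\zeta|\Delta\sum_j|\mathrm{cor}_j(Z_{j-1}v_j)|+D^{-1/2}.$$

*Proof.* Given $U$, the seeds, and the past, the mean of $Z_j-Z_{j-1}$ is $Z_{j-1}(e^{x_j}-1)$, where $x_j=\zeta\Delta\,v_j\cdot(U-m_j)$. We have $\sum_j|x_j|^2\le4\cdot10^4R^2\Delta V_n\le D^{-7.9}$. Now use $|e^x-1-x|\le|x|^2$ for $|x|\le1$, and sum. □

Fix the left endpoint $a$ of a coarse interval, a center $c\in B_R$, and a step $j>a+1$. Put
$$s=(j-1-a)\Delta,\qquad u=\sqrt{s/2}\,(U-c).$$
Let $\mathcal G$ be defined by this $u$ and any fixed matrices $\Phi_t$ of the form above.

**Proposition 4.2 (Little relevant mass is rejected).** *There are $D^{O(1)}$ explicit tests such that, if $m$ passes them, then $\mathbb P(E_j\setminus\mathcal G)\le D^{-6}$.*

*Proof.* If $s\le M\Delta$, then $\|u\|^2/M\le1$ and $\|S_t\|_F\le2^t\sqrt{Dd}$, so $\mathcal G$ always holds. Otherwise put $h=\Delta\lceil s/(M\Delta)\rceil\in[s/M,2s/M]$.

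*A statistic of the path.* Fix $t\le T$ and put $q=2t$. The steps strictly between $a$ and $j$ contain $200$ disjoint groups of $q$ consecutive blocks of length $h$. In one group, let
$$A_l=h^{-1/2}\sum_{i\in\text{block }l}(y_i-\Delta c),$$
$$F(A)=\big\langle\Psi_t(A_1\otimes\cdots\otimes A_t),\Psi_t(A_{t+1}\otimes\cdots\otimes A_q)\big\rangle .$$
Given $U$, the $A_l$ are independent $\mathcal N(\sqrt h(U-c),I)$. This mean is a longer multiple of $u/\sqrt M$, so $\mathbb E[F^2\mid U]\ge\|S_t(U)\|_F^2$.

Suppose $\|S_t(U)\|_F>D^{0.7}$. Lemma 3.1 gives $\mathbb P(|F|\le D^{0.6}\mid U)\le D^{-0.04}$. The probability that this happens in all $200$ groups is at most $D^{-8}$. It therefore suffices to prove, for each group,
$$\mathbb P(E_j,\ |F(A)|>D^{0.6})\le2^{q+2}D^{-7}. \tag{13}$$

*Predictable directions.* Add standard Gaussian vectors $g_1,\dots,g_q$ and uniform signs $\sigma_1,\dots,\sigma_q$ to the seed. Let $e_l$ be the unit vector in the direction of the linear form
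$$x\mapsto F(A_1,\dots,A_{l-1},x,g_{l+1},\dots,g_q),$$
or a fixed unit vector if this form vanishes. It is known before block $l$ begins. Replacing the $g_l$ by the $A_l$ one at a time shows that
$$F(A)\prod_l(e_l\cdot g_l)=F(g)\prod_l(e_l\cdot A_l).$$

Condition on the path. Revealing the $g_l$ in reverse order shows that the $e_l\cdot g_l$ are independent standard normals. Also $\mathbb EF(g)^2\le Dd$. By Markov's inequality and Lemma 3.1, with probability at least $1/2$,
$$|F(g)|\le2\sqrt{Dd},\qquad\prod_l|e_l\cdot g_l|\ge5^{-2q}/16 .$$
In this case, $|F(A)|>D^{0.6}$ forces $\prod_l|e_l\cdot A_l|\ge D^{0.09}$. Since $x\ge\log x$, it also forces $\sum_l|e_l\cdot A_l|\ge0.09\log D$.

Use $v_i=\sigma_le_l/\sqrt h$ on block $l$ in (1). Then $V=q$. On $E_j$, Cauchy–Schwarz gives
$$\Big|N-\sum_l\sigma_l\,e_l\cdot A_l\Big|\le\sqrt{4Hq}\le3T .$$
All signs agree with those of $e_l\cdot A_l$ with probability $2^{-q}$. Thus, given the event in (13), with probability at least $2^{-q-1}$ we have $N\ge0.08\log D$, and hence $e^{100N-5000V}\ge D^7$.

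*The tests.* Take $\zeta=100$ and set $v_i=0$ once $Z_{i-1}$ reaches $D^7$. Use the tests $(i,\sqrt h\,Z_{i-1}v_i)$. If they are passed, Lemma 4.1 gives $\mathbb EZ_n\le2$. Therefore $\mathbb P(Z_n\ge D^7)\le2D^{-7}$, which proves (13). A union bound over groups and degrees finishes the proof. □

## 5 Plane waves and the audit

We prove Theorem 2.1.

### 5.1 Centers

For each coarse $I$, evaluate the average of $m_j$ over $I$ on independent sample paths, and keep these averages as centers. The net theorem [HW87] states that $O(\rho^{-1}(v\log(1/\rho)+\log(1/\delta)))$ samples hit every set of probability at least $\rho$ in a class of VC dimension $v$, except with probability $\delta$. Apply it to Euclidean balls, with $v=d+1$ and $\rho=e^{-H}$.

If $V_\mu(I)\le H$, the average drift lies within $\sqrt{H/|I|}$ of $\mu$. So every pair $(I,\mu)$ in the definition of certification has a listed center $c$ with $|I|\,\|\mu-c\|^2\le H$.

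The remaining construction is performed for every coarse $I$, listed center $c$, step $j\in I$, and $\lambda$ in a grid of mesh $1/D$ in $[-\lambda_0,\lambda_0]$. It does not depend on $\mu$. Let $Z$ be the process of Lemma 4.1 for the stopped competitor (2), with $\zeta=i\lambda$. We show that passing the tests implies
$$|\mathrm{cor}_j(Z_{j-1}v_j)|\le e^{-4T} \tag{14}$$
whenever $\mu\in B_R$ and $|I|\,\|\mu-c\|^2\le H$.

This suffices. Lemma 4.1 then bounds the left side of (3) by $2e^{-4T}$ on the grid. That expression is $e^{O(T)}$-Lipschitz in $\lambda$, because $V\le9H$ and $\mathbb E|N|\le4R^2+3\sqrt H$. So (3) holds on the whole interval.

Let $\mathcal B$ consist of $m_j$ and the coordinate vectors. For $j=a+1$, the tests $\mathbf 1_{E_j}b$, $b\in\mathcal B$, imply (14). Assume henceforth that $j>a+1$, and define $s,u$ as in Section 4.

### 5.2 Separating the unknown mean

With sums over $a<l<j$, put
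$$y=s^{-1/2}\sum(y_l-\Delta c),\qquad z=s^{-1/2}\Delta\sum(m_l-c),\qquad p=\sqrt s\,(\mu-c).$$
Then $\|p\|^2\le H$, and $\|z\|^2\le4H$ on $E_j$. Let $Z^c$ be the value of $Z_{j-1}$ when $\mu=c$, and put $z'=(-1+i\lambda)z$. Expanding (1) gives, on $E_j$,
$$Z_{j-1}=Z^c\,e^{\lambda^2\|p\|^2/2}\,e^{i\lambda p\cdot(y+z')}.$$
For a fresh standard Gaussian seed $G'$,
$$e^{i\lambda p\cdot z'}=e^{\lambda^2\|p\|^2/2}\,\mathbb E_{G'}\big[e^{i\lambda p\cdot G'}e^{z'\cdot G'-z'\cdot z'/2}\big].$$
Define $\chi=\mathbf 1_{E_j}Z^ce^{z'\cdot G'-z'\cdot z'/2}$, $Y=(y+G')/\sqrt2$, and $\theta=\sqrt2\lambda p$. We obtain
$$\mathrm{cor}_j(Z_{j-1}v_j)=e^{\lambda^2\|p\|^2}\,\mathbb E\big[\chi\,e^{i\theta\cdot Y}(\mu-m_j)\cdot(U-m_j)\big].$$
The weight $\chi$ does not involve $\mu$, and $\mathbb E|\chi|^2\le e^{12H}$. Put
$$w_0=e^{-20T}\chi\,\mathbf 1_{|\chi|\le e^{20T}},\qquad r=w_0\,(\mu-m_j)\cdot(U-m_j).$$
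The truncation changes the correlation by at most $4R^2e^{H-8T}$. Thus (14) follows from
$$|\mathbb E[r\,e^{i\theta\cdot Y}]|\le D^{-0.08}. \tag{15}$$

Let $\Omega$ contain the drift's seed, the increments $y_1,\dots,y_a$, the deviations of $y_{a+1},\dots,y_{j-1}$ from their average, and $y-G'$. Given $U$, the vector $Y\sim\mathcal N(u,I)$ is independent of $\Omega$. Together, $Y$ and $\Omega$ determine $w_0$ and $m_j$. The reserve $y_*$ supplies the spare observation, after rescaling and adding noise.

Apply Proposition 3.2 to
$$w=w_0\,(1,m_j,\|m_j\|^2)/(2R^2).$$
Observe that $r=\rho(U)\cdot w$, where $\rho(U)=2R^2(\mu\cdot U,-\mu-U,1)$ has norm at most $6R^4$.

The audit includes the tests of Proposition 4.2 for the resulting matrices. It also includes the tests
$$w_0\,(\Phi_t\xi^{(t)})_l\,\mathbf 1_{\|\Phi_t\xi^{(t)}\|\le D^3}\;b\qquad(0\le t<T,\ l\text{ a row index},\ b\in\mathcal B). \tag{16}$$
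These are predictable at step $j$ and need the drift only on the observed path. Assume all tests are passed.

### 5.3 A Taylor expansion inside the compressed spaces

Put $\kappa=M/(M-T)\le2$ and $\bar Y=\frac{\sqrt M}{M-T}\sum_{l>T}\xi_l$. Given $U$, this vector is $\mathcal N(u,\kappa I)$. For $x\in[0,1]$ and a tensor $f$ of order $t\le T$, define
$$\psi_x=e^{ix\theta\cdot\bar Y+x^2\kappa\|\theta\|^2/2},\qquad B_t(f,x)=\mathbb E\big[\mathbf 1_{\mathcal G}\,r\,\langle f,\xi^{(t)}\rangle\,\psi_x\big].$$
Then $|\psi_x|\le e^{2H}$. The difference $\bar Y-Y$ is $\mathcal N(0,(\kappa-1)I)$ and independent of $(U,Y,\Omega)$. Hence
$$B_0(1,1)=e^{\|\theta\|^2/2}\,\mathbb E[\mathbf 1_{\mathcal G}\,r\,e^{i\theta\cdot Y}].$$

For $t<T$, the centered Gaussian vector $\sqrt M\xi_{t+1}-\bar Y$ is independent of $(U,Y,\Omega,\xi_1,\dots,\xi_t)$. Its covariance with $\bar Y$ is $-\kappa I$. Condition on that tuple and apply Gaussian integration by parts to $\psi_x$. This gives
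$$\partial_xB_t(f,x)=i\sqrt M\,B_{t+1}(f\otimes\theta,x). \tag{17}$$

We need three bounds, each for $\|f\|\le1$.

1. If $f$ is a discarded tensor as in Proposition 3.2, then $|B_t(f,x)|\le6R^4e^{2H}D^{-1/8}\le D^{-0.11}$. This follows from (11), because $\rho(U)$ and $\psi_x$ are $\mathcal F_t$-measurable.

2. If $f$ is in the row space of $\Phi_t$ and $t<T$, then $|B_t(f,0)|\le D^{-1}$. Indeed, the tests (16) bound the clipped expectation without $\mathbf 1_{\mathcal G}$ by $\sqrt D(\sqrt dR+1)D^{-5}$. Inserting $\mathbf 1_{\mathcal G}$ costs at most $4R^2D^3D^{-6}$ by Proposition 4.2, since $r$ vanishes off $E_j$. Removing the clipping costs at most $4R^2D^{1.21}D^{-3}$, since $\operatorname{tr}S_t\le D^{1.21}$ on $\mathcal G$.

3. If $f$ is in the row space of $\Phi_T$, then $|B_T(f,x)|\le4R^2e^{2H}D^{0.35}\le D^{1/2}$, by the definition of $\mathcal G$.

Write $\sqrt M\theta=\vartheta e$ with $\|e\|=1$ and $\vartheta\ge0$. Let $f_t$ be the projection of $e^{\otimes t}$ on the row space of $\Phi_t$. Then $f_t\otimes e-f_{t+1}$ is a discarded tensor of norm at most one. Integrate (17) repeatedly, separating this tensor at each step. The three bounds give
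$$|B_0(1,1)|\le\exp(\vartheta)\,(D^{-1}+D^{-0.11})+\frac{\vartheta^T}{T!}D^{1/2}.$$
Our parameters give $\vartheta\le\sqrt{2MH}\,\lambda_0\le T\exp(-2C_0-1)$. Hence $\vartheta^T/T!\le1/D$, and $|B_0(1,1)|\le D^{-0.09}$. The complement of $\mathcal G$ contributes at most $4R^2D^{-6}$ to (15). This proves (15) and Theorem 2.1. □

## 6 From low frequencies to likelihood ratios

We prove Theorem 2.3.

### 6.1 Extrapolating a characteristic function

**Lemma 6.1.** *Suppose $0\le V\le9H$ and (3) holds. Then*
$$\mathbb P(N>H/8)\le4e^{-H/2304},\qquad\mathbb E\min\{e^{N-V/2},K\}\le1+e^{-H}.$$

*Proof.* Let $G_0,G_1$ be independent standard normals, and put $X_0=N+\sqrt{9H-V}\,G_0$. Let $\Gamma\sim\mathcal N(0,9H)$. By (3), the characteristic functions of $X_0$ and $\Gamma$ differ by at most $e^{-T}$ on $[-\lambda_0,\lambda_0]$.

Fix $|\lambda|\le3$. Put $p=10^4H$, $L=\lceil3p/\lambda_0\rceil$, and $h=\lambda/L$. For $|z|\le1$, Taylor's theorem on the segment from $1$ to $z$ gives
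$$\Big|z^L-\sum_{l<p}\binom Ll(z-1)^l\Big|\le\binom Lp|z-1|^p .$$
Substitute $z=e^{ihx}$. Since $p$ is even, both $(z-1)^l$ and $|z-1|^p$ are trigonometric polynomials in $x$. Their frequencies lie in $[-\lambda_0,\lambda_0]$, and their absolute coefficient sums are at most $2^p$. Therefore
$$|\mathbb Ee^{i\lambda X_0}-\mathbb Ee^{i\lambda\Gamma}|\le e^{-T}2^p\sum_{l\le p}\binom Ll+2\binom Lp\mathbb E|h\Gamma|^p\le e^{-T}\Big(\frac{2eL}p\Big)^p+2\Big(\frac{9e}{100}\Big)^p .$$
Because $L/p\le1+3/\lambda_0$, a sufficiently large $C_2$ makes the right side at most $e^{-50H}$.

Put $X_1=X_0+3\sqrt H\,G_1$. By Fourier inversion, its density is uniformly within $e^{-40H}$ of the $\mathcal N(0,18H)$ density. Integrate over $[-e^H,e^H]$ and bound the Gaussian mass outside. The two laws are then within $e^{-38H}$ in total variation.

Given $(N,V)$, the variable $X_1-N$ is $\mathcal N(0,18H-V)$. Thus $\mathbb P(N>H/8)\le2\mathbb P(X_1>H/8)$, which proves the first claim.

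Next write $e^{X_1-9H}=e^{N-V/2}\Lambda$. Conditionally on $(N,V)$, the factor $\Lambda$ has mean one and second moment at most $e^{18H}$. Put $x=\min\{e^{N-V/2},K\}\le e^H$. The inequality $\min\{v,B\}\ge v-v^2/B$ gives
$$\mathbb Ex-e^{-2H}\le\mathbb E\min\{x\Lambda,e^{22H}\}\le\mathbb E\min\{e^{X_1-9H},e^{22H}\}\le1+e^{-16H}.$$
This proves the second claim. □

### 6.2 Distant competitors

Fix $\mu\in B_R$. For every coarse $I$,
$$\mathbb P\big(V_\mu(I)\le H,\ N_\mu(I)>H/8\big)\le4e^{-H/2304}, \tag{18}$$
$$\mathbb E\big[\mathbf 1_{V_\mu(I)\le H}\min\{e^{N_\mu(I)-V_\mu(I)/2},K\}\big]\le1+e^{-H}. \tag{19}$$
Both are immediate if $\mathbb P(V_\mu(I)\le H)<e^{-H}$. Otherwise they follow from certification and Lemma 6.1, since no stopping occurs on this event.

Now consider a path whose total $V_\mu$ exceeds $H$. Each shortest coarse interval contributes at most $4R^2/J\le1$. Group these intervals from left to right, closing a group when its contribution reaches $H/3$. Merge any remainder into the last group. Every group then has $H/3\le V_\mu\le H$.

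By (18) and a union bound over all coarse intervals, every group has $N_\mu\le H/8$, except with probability $4J^2e^{-H/2304}$. In that case each group contributes at most $H/8-H/6=-H/24$ to $\ell_\mu$. Combining this with (19) for the full interval gives
$$\mathbb E\min\{e^{\ell_\mu},K\}\le1+e^{-H}+e^{-H/24}+4KJ^2e^{-H/2304}.$$
For large $C_1$, this is at most $1+1/K$. □

## 7 Computational guarantees and limitations

The learners are improper: they return a sampler or a denoiser, not $k$ centers. The constants in their exponents are large, and we have not analyzed bit complexity. Theorems 1.1 and 1.2 require a latent radius bound and depend polynomially on it for fixed $\eta$.

At the original noise level, excess error $\varepsilon$ requires $\eta=\varepsilon/\log k$ in Theorem 1.1. The exponent is then $O(\log\log k+\log(1/\varepsilon))$. For a correctly specified mixture, [ZXH26, DD26] therefore remain faster. The loss comes from the reserve $y_*$, which the two-copy estimate of Section 3 needs. We leave open whether excess error $\varepsilon$ is attainable at the original noise level in time $\mathrm{poly}(d,k,R,1/\varepsilon)$.

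## A Denoising without a radius bound

We deduce Theorem 1.3 from (6). Assume $\mathrm{OPT}_k<\infty$, let $\gamma$ be a small multiple of $\eta$, and fix centers $\mu_1,\dots,\mu_k$ of cost at most $\mathrm{OPT}_k+\gamma$.

Split each observation into conditionally independent views $X'\sim\mathcal N(U,I/\gamma)$ and $X''\sim\mathcal N(U,I/(1-\gamma))$. Put $\rho=Cdk/\gamma$ for a large constant $C$. Call an observation *exceptional* if $\|X'-U\|>\rho$. This has probability at most $e^{-\gamma\rho^2/8}$.

**Cells.** Draw $L=\lceil(dk/\gamma)\log(1000k)\rceil$ pilot values of $X'$. Assign each later observation to the first pilot within $3\rho$ of its $X'$, if there is one. Call a ball $B(\mu_i,\sqrt{2d})$ *heavy* if its $\nu$-mass is at least $\gamma/(dk)$. With probability at least $0.998$, every heavy ball generates a nonexceptional pilot. Every nonexceptional observation from a heavy ball is then assigned.

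Estimate all cell probabilities within $\gamma/(dL)$, with confidence $0.999$. Call a cell *active* if its estimate is at least $2\gamma/(dL)$. Each active cell has probability at least $\gamma/(dL)$, and the inactive cells have total probability at most $3\gamma/d$.

**Training.** Condition on an active cell and on being nonexceptional. Then $U$ lies within $4\rho$ of the pilot, and $X''-U$ is still independent Gaussian noise. After translating and rescaling, train the denoiser (6) on the views $X''$ of this cell. Use $\varepsilon=\gamma$ and failure probability $1/(1000L)$.

With probability at least $0.999$, a total of $\rho^{O(\log(1/\gamma))}$ observations supplies every active cell. For large $C$, with probability at least $0.999$ none of them is exceptional. The run then coincides with an ideal run that discards exceptional observations, to which (6) applies.

**Risk.** On an active cell, use its denoiser. Elsewhere return $X''$. There are four contributions to the risk.

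- Nonexceptional observations in active cells contribute their share of the $k$-means cost, plus at most $2(\log k+\gamma)/(1-\gamma)^2$.
- An exceptional observation in an active cell has error at most $\|X'-U\|+7\rho\le8\|X'-U\|$. These contribute at most $\gamma$.
- Outside the active cells, the conditional squared error given $(U,X')$ is at most $2d$. If $U$ lies in none of the $k$ balls, this is at most its $k$-means cost.
- Every remaining observation is exceptional, lies in an inactive cell, or comes from a ball that is not heavy. These have total probability $O(\gamma/d)$ and contribute $O(\gamma)$.

The total is at most $\mathrm{OPT}_k+(2+O(\gamma))\log k$, which proves Theorem 1.3. □

## AI methodology

An AI system developed and wrote this manuscript. The proofs have not been refereed or machine-checked.
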